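# Structure of D-invariant models of strictly positive states in finite-level quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum statistical model is D-invariant exactly when its Holevo bound equals its RLD bound at every point and for every weight. We determine the local form of all such models of strictly positive states in finite dimension. The form holds away from level crossings for smooth models, and everywhere for real-analytic models. In it, $-\log\rho$ is a sum of commuting terms. One is moved by a symmetry group, and the others are multiples of number operators of holomorphic flags. We also decide which D-invariant subspaces are tangent to D-invariant models, when the state has simple spectrum or the subspace has no classical direction. Irreducible non-classical two-parameter D-invariant models with simple spectrum are thermal states on the osculating flags of holomorphic curves, and every compact Riemann surface occurs in a three-level system. Within the compact models of this class, the Fisher area is quantized. Moreover, in each dimension and apart from finitely many temperatures, the RLD Fisher information determines such a model up to a unitary.

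## I. Introduction

When several parameters of a quantum state are estimated from many copies, the asymptotically optimal error is given by the Holevo bound. In general this bound is defined by a minimization. For some models it reduces to an explicit function of the right logarithmic derivative (RLD) Fisher information. The purpose of this paper is to find these models.

The first example was the Gaussian family of Yuen & Lax [1]. Holevo [2] traced its solvability to the invariance of the tangent space under a superoperator $\mathcal D$. Hayashi & Matsumoto [3] called a model *D-invariant* if this holds at every point, and attained the bound in the full qubit model. Attainability was later proved in general, and D-invariant extensions of the tangent space became a standard tool [4–6]. For pure states, D-invariance defines the coherent models of Fujiwara & Nagaoka [7]. For strictly positive states, Suzuki [8, 9] proved that it is equivalent to equality of the Holevo and RLD bounds for all weights. Recently Yamaguchi & Tajima [10] expressed the general Holevo bound through a family of Fisher informations.

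These results on mixed states examine one tangent space at a time. D-invariance at every point is a nonlinear system of differential equations, and to our knowledge its solutions have not been described. The distinction already appears in [3], where Lemma 3 enlarges a tangent space to a D-invariant *subspace*, while Theorem 4 enlarges a model to a D-invariant *model*. We ask what the D-invariant models are, and when the first enlargement can be realized by the second.

The answer has two ingredients. The first is symmetry, as in the full qubit model. The second is a property shared by the Gaussian states and the rotated spin $j$ states $\rho_{j,p}$ of [3]. Both are proportional to $p^{N(z)}$, where $N(z)$ has integer spectrum and
$$[N,\partial_zN]=\partial_zN .$$
This equation needs no symmetry, since every holomorphic curve in projective space gives a solution. Our main theorem says that these two ingredients locally generate all strictly positive D-invariant models in finite dimension. Level crossings are covered for real-analytic models, and must be excluded for smooth ones.

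The geometric tools are classical. In terms of flags, the equation above is Griffiths transversality [11], called superhorizontality in twistor theory [12, 13]. We take the theory of associated curves from [14]. Our splitting argument is patterned on de Rham's decomposition theorem, and one step resembles Gray's theorem that quaternionic submanifolds are totally geodesic [15]. The polarization method in Theorem 6 is due to Calabi [16].

Section II reviews D-invariance, and Section III introduces ladder families. Section IV states the structure theorem and the criterion for tangent spaces. Section V treats two-parameter models. The proofs are in the appendices.

## II. D-invariant models

### A. RLD bound and Holevo bound

Let $\mathcal H=\mathbb C^m$. A *model* is a smooth immersion $\theta\mapsto\rho_\theta$ of a connected $d$-dimensional manifold $\Theta$, without boundary, into the strictly positive density matrices on $\mathcal H$.

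Put $X\circ Y=(XY+YX)/2$. The symmetric logarithmic derivatives (SLDs) $L_k$ and the superoperator $\mathcal D$ are defined by
$$\partial_k\rho=\rho\circ L_k,\qquad \rho\circ\mathcal D(X)=i[X,\rho].$$
The model is *D-invariant at* $\theta$ if $\mathcal D$ preserves the span of the $L_k$. It is *D-invariant* if this holds for all $\theta$. We set
$$J_{kl}=\operatorname{Tr}\rho(L_k\circ L_l),\quad \tilde J_{kl}=\operatorname{Tr}\partial_k\rho\,\rho^{-1}\partial_l\rho,\quad D_{kl}=i\operatorname{Tr}\rho[L_k,L_l].$$
For a real weight matrix $G>0$, let
$$f_G(Z)=\operatorname{tr}G\operatorname{Re}Z+\operatorname{tr}\big|\sqrt G\operatorname{Im}Z\sqrt G\big|.$$
The RLD bound is $C^R_\theta(G)=f_G(\tilde J^{-1})$. The Holevo bound $C^H_\theta(G)$ is the minimum of $f_G([\operatorname{Tr}\rho X^kX^l])$ over Hermitian matrices with $\operatorname{Tr}\partial_k\rho\,X^l=\delta_k^l$.

**Theorem 1** (Holevo [2]; Suzuki [8, Theorem II.5]). *A model is D-invariant at $\theta$ if and only if $C^H_\theta(G)=C^R_\theta(G)$ for all $G>0$. In that case*
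$$\tilde J^{-1}=J^{-1}+\tfrac i2J^{-1}DJ^{-1}.\tag{1}$$

### B. Description by the logarithm of the state

Write $\rho_\theta=e^{-H_\theta}$, and let $\mathcal T_\theta$ be the complex span of the matrices $\partial_kH_\theta$. We call it the tangent space. We write $\operatorname{ad}H=[H,\cdot\,]$.

**Lemma 1.** *We have $\mathcal D=2i\tanh(\frac12\operatorname{ad}H)$. A model is D-invariant at $\theta$ if and only if*
$$[H_\theta,\mathcal T_\theta]\subset\mathcal T_\theta.\tag{2}$$

The proof is in Appendix A.

We call $\theta$ *regular* if the number of distinct eigenvalues of $\rho$ is constant near $\theta$. This number is bounded and lower semicontinuous, so the regular points form an open dense set. The other points are the level crossings.

## III. Ladder families

A *ladder family* is an immersion $z\mapsto N(z)$ of a connected complex manifold of positive dimension into the Hermitian matrices with integer eigenvalues, such that
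$$\Big[N,\frac{\partial N}{\partial z^a}\Big]=\frac{\partial N}{\partial z^a}\tag{3}$$
for all holomorphic coordinates $z^a$. Let $F_k(z)$ be the sum of the eigenspaces of $N(z)$ with eigenvalue at most $k$.

**Lemma 2.** *A smooth Hermitian $N(z)$ with integer eigenvalues satisfies (3) if and only if every $F_k$ is a holomorphic subbundle of the trivial bundle $\mathcal H$ and each $\partial/\partial z^a$ maps sections of $F_k$ to sections of $F_{k+1}$.*

This is also proved in Appendix A. If $N$ is a projection, the second condition is empty. Thus every complex submanifold of a Grassmannian gives a ladder family.

The main example comes from a holomorphic map of a Riemann surface into $\mathbb P(\mathcal H)$ whose image lies in no hyperplane. For a local lift $f$, put
$$F_k=\operatorname{span}(f,f',\dots,f^{(k)}),\qquad 0\le k\le m-1 .$$
These osculating spaces extend holomorphically over the isolated points where the derivatives are dependent [14, Sec. 2.4]. Let $P_k$ be the projection onto $F_k\ominus F_{k-1}$, with $F_{-1}=0$. For $0<p<1$, define
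$$\rho_z=\sum_{k=0}^{m-1}p_kP_k(z),\qquad p_k=\frac{1-p}{1-p^m}\,p^k.\tag{4}$$
When (4) is an immersion, for instance when the curve is immersed, we call it an *osculating model*. It is D-invariant by Lemmas 1 and 2.

The spin coherent curve $f(z)=e^{zJ_-}|j,j\rangle$, with $m=2j+1$, gives the rotations of the state $\rho_{j,p}$ of [3]. The Gaussian family is the infinite-dimensional analogue, with $f(z)=e^{za^*}|0\rangle$ and $N=(a-z)^*(a-z)$.

## IV. Structure of D-invariant models

### A. Standard form

Consider the following data, where $s\ge0$.

1. A real Lie algebra $\mathfrak k$ of anti-Hermitian matrices, and ladder families $N_l$ on manifolds $\mathcal Z_l$, $1\le l\le s$. The $s+1$ sets $\mathfrak k,N_1(\mathcal Z_1),\dots,N_s(\mathcal Z_s)$ commute with one another.
2. A submanifold $\Sigma\subset i\mathfrak k\times(0,\infty)^s$ to which all the vector fields $(B,\omega)\mapsto([A,B],0)$, $A\in\mathfrak k$, are tangent.

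A model is *standard near* $\theta$ if a diffeomorphism identifies a neighborhood of $\theta$ with such a product $\Sigma\times\mathcal Z_1\times\dots\times\mathcal Z_s$, in such a way that
$$\rho=\exp\Big(-B-\sum_{l=1}^s\omega_lN_l(z_l)\Big),\qquad (B,\omega)\in\Sigma,\quad z_l\in\mathcal Z_l.\tag{5}$$
For example, commuting models have $s=0$ and abelian $\mathfrak k$. The full model has $s=0$ and $\mathfrak k=\mathfrak u(m)$.

**Theorem 2.** *(i) A smooth model is D-invariant if and only if it is standard near every regular point.*

*(ii) A real-analytic model is D-invariant if and only if it is standard near every point.*

Appendix B contains the proof. Commuting $*$-algebras act on a direct sum of tensor products, so (5) has a simple meaning. Conditionally on a classical label, the system consists of independent subsystems. One carries the symmetry, and the others are thermal ladders whose temperatures may be coupled through $\Sigma$.

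**Remark 1.** Part (ii) fails for smooth models. On $\mathbb C\oplus\mathbb C^2$, take
$$H_t=\big(t\oplus e^{-1/t^2}\sigma\big)+\psi(t)I,$$
where $\sigma=\sigma_x$ for $t>0$, $\sigma=\sigma_z$ for $t<0$, and $\psi$ normalizes the state. Since $[H_t,\dot H_t]=0$, this model is D-invariant. A one-dimensional standard model has $s=0$. Its space $[\mathfrak k,B]$ has even dimension, because $\operatorname{ad}(iB)$ is antisymmetric on $\mathfrak k$, and so it is zero. Hence all its states commute, which is false here near $t=0$.

### B. Tangent spaces of D-invariant models

Fix a state $\rho=e^{-H}$ with eigenprojections $P_a$. Write $X^{\rm d}=\sum_aP_aXP_a$ and $X^{\rm o}=X-X^{\rm d}$.

Let $\mathcal T$ be a complex space of matrices with $\operatorname{Tr}\rho X=0$, closed under the adjoint and under $\operatorname{ad}H$. Then $\mathcal T=\mathcal T^{\rm d}\oplus\mathcal T^{\rm o}$, where $\mathcal T^{\rm d}$ consists of the classical directions, those commuting with $\rho$. Put
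$$R=\operatorname{span}\{[X,Y]^{\rm o}:X,Y\in\mathcal T^{\rm o}\}.$$

**Theorem 3.** *Assume that $\rho$ has simple spectrum or that $\mathcal T^{\rm d}=0$. Then $\mathcal T$ is the tangent space at $\rho$ of a D-invariant model if and only if*

*(a) $[X,Y]^{\rm o}\in\mathcal T$ for all $X,Y\in\mathcal T$, and*

*(b) $R+[R,R]$ is closed under commutators.*

Call $\rho$ *non-resonant* if its spectrum is simple and the ratios of its eigenvalues, taken over ordered pairs of distinct indices, are all different. Generic states have this property.

**Corollary 1.** *Near a non-resonant state, a D-invariant model is an open part of*
$$\{u\operatorname{diag}(q)u^*:\ q\in\Lambda,\ u\in U(m_1)\times\dots\times U(m_k)\},$$
*for a partition of the eigenbasis into blocks and a manifold $\Lambda$ of probability vectors.*

Both statements are proved in Appendix C.

For example, rotate a non-resonant state that is diagonal in the spin basis about the first axis. The smallest D-invariant subspace containing the tangent vector is spanned by the matrix units next to the diagonal, so it has dimension $2(m-1)$. By Corollary 1, every D-invariant model containing this curve has at least $m(m-1)$ parameters. Thus the two enlargements in [3] differ for every $m\ge3$.

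## V. Two-parameter models

### A. General form

Call a model *non-classical* if $\mathcal D$ is nonzero on its tangent space at some point. Call it *irreducible* if its states have no common invariant subspace other than $0$ and $\mathcal H$. For two parameters, the description is global and needs no analyticity.

**Theorem 4.** *Consider a non-classical D-invariant model with $d=2$. Then $\Theta$ has a complex structure for which $\rho=e^{-B}p^{N}$. Here $p\in(0,1)$ is constant, $N$ is a ladder family, and $B$ is a constant Hermitian matrix commuting with all values of $N$. At every point,*
$$C^H_\theta(G)=\operatorname{tr}GJ^{-1}+2\,\frac{1-p}{1+p}\sqrt{\det (GJ^{-1})}.\tag{6}$$
*If the model is also irreducible and has simple spectrum, it is an osculating model.*

In the last case, D-invariance forces the spectrum to be that of $\rho_{j,p}$. It does not force any symmetry. Every compact Riemann surface can be immersed in $\mathbb{CP}^2$ as a curve with at most nodes that is not a line [14]. The two branches at a node have different tangent lines, so (4) is then an embedding. Hence every compact Riemann surface is a D-invariant model of a three-level system.

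### B. Compact parameter surfaces

Let $\Theta$ be compact, and let $\delta_k$ be the degree of the line bundle $(\det F_k)^*$.

**Theorem 5.** *The area of a compact osculating model in the SLD metric $J$ satisfies*
$$\mathrm{Area}=4\pi\frac{(1-p)^2}{1+p}\sum_{k=0}^{m-2}p_k\delta_k\ \ge\ 4\pi\frac{(1-p)^2}{1+p}\sum_{k=0}^{m-2}p_k(k+1)(m-1-k).$$
*Equality holds exactly when $f$ is, up to a biholomorphic change of parameter, the image of the spin coherent curve under an invertible linear map.*

**Theorem 6.** *For each $m$ there is a finite set $\mathcal E_m\subset(0,1)$, empty for $m\le3$, with the following property. Let $\rho$ and $\hat\rho$ be osculating models on $\mathbb C^m$ over the same compact surface, and suppose that the ratio $p$ of $\rho$ is not in $\mathcal E_m$. If their RLD Fisher informations agree at every point, there is a unitary $U$ with $\hat\rho_\theta=U\rho_\theta U^*$ for all $\theta$.*

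Theorems 4–6 are proved in Appendix D.

## VI. Discussion

At one point, D-invariance only says that the tangent space splits according to the eigenvalues of $\operatorname{ad}H$. On an open set, it also constrains the commutators between these parts. Directions that are coupled by commutators must come from a symmetry group, while the remaining directions form holomorphic ladders. The spin $j$ states used in [3] have both descriptions.

We have not treated rank-deficient states or infinite-dimensional systems. We also do not know whether the exceptional values in Theorem 6 are necessary for $m\ge4$.

## Appendix A: Lemmas

Orthogonality and norms of matrices refer to the Hilbert–Schmidt inner product.

We use the following *product principle*. Suppose that several maps together form an immersion of a $d$-manifold, and that their ranks sum to $d$ everywhere. Each rank is lower semicontinuous, hence locally constant. By the constant rank and inverse function theorems, the maps identify the manifold locally with the product of their images.

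### 1. Proof of Lemma 1

Work in an eigenbasis of $H$, with eigenvalues $h_a$ and $q_a=e^{-h_a}$. The operator $\mathcal D$ multiplies the $(a,b)$ entry by
$$2i\,\frac{q_b-q_a}{q_a+q_b}=2i\tanh\frac{h_a-h_b}2 .$$
Since $\tanh$ is injective, $\mathcal D$ and $\operatorname{ad}H$ are polynomials in each other.

The matrices $L_k$ and $\partial_kH$ arise from $\partial_k\rho$ by dividing its entries by the arithmetic mean of $q_a,q_b$ and by minus their logarithmic mean, respectively. So an invertible map commuting with $\operatorname{ad}H$ sends each $L_k$ to $\partial_kH$. ∎

### 2. Moving eigenspaces and proof of Lemma 2

Let $P_a$ be smooth, mutually orthogonal projections with sum $I$. The one-form $\phi=\sum_a(dP_a)P_a$ is block off-diagonal, is anti-Hermitian on real vectors, and satisfies $dP_a=[\phi,P_a]$.

Define $\nabla=d-\phi$ on vectors and $\nabla=d-[\phi,\cdot\,]$ on matrices. This connection is compatible with products, adjoints and the trace, and $\nabla P_a=0$. Its curvature $\Omega$ is therefore block diagonal.

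Let $v,w$ be complex vector fields, and put $X=\phi(v)$ and $Y=\phi(w)$. The connection $d=\nabla+\phi$ is flat. The off-diagonal and diagonal parts of this statement are
$$\phi([v,w])=\nabla_vY-\nabla_wX+[X,Y]^{\rm o},\tag{A1}$$
$$\Omega(v,w)=-[X,Y]^{\rm d}.\tag{A2}$$

To prove Lemma 2, use the eigenprojections of $N$. Since $dN=[\phi,N]$, equation (3) says that $\phi(\partial_{z^a})$ raises eigenvalues by exactly one.

The connection $\nabla$ preserves each $F_k$. Hence all $F_k$ are holomorphic exactly when $\phi(\partial_{\bar z^a})$ strictly lowers eigenvalues, that is, when $\phi(\partial_{z^a})=-\phi(\partial_{\bar z^a})^*$ strictly raises them. The second condition of the lemma says that it raises them by at most one. ∎

**Lemma 3.** *Let $\tilde N$ be an immersion of a connected manifold of positive dimension into the Hermitian matrices. Suppose that each complexified tangent space is spanned by solutions of $[\tilde N,X]=\pm X$. Then the fractional part $c$ of $\tilde N$ is a constant matrix, and $\tilde N-c$ is a ladder family for a suitable complex structure.*

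*Proof.* Since $d\tilde N$ lies in the range of $\operatorname{ad}\tilde N$, we have $d\operatorname{Tr}\tilde N^k=0$ for all $k$. So the spectrum is constant, and $d\tilde N=[\phi,\tilde N]$. The values of $\phi$ shift eigenvalues by $\pm1$ and therefore commute with $c$. Thus $dc=[\phi,c]=0$.

The vectors $v$ for which $\phi(v)$ shifts by $+1$ form a subbundle complementary to its conjugate. For two such vector fields, the right side of (A1) has no component shifting by $-1$. The subbundle is therefore involutive. By the Newlander–Nirenberg theorem, it is the holomorphic tangent bundle of a complex structure, and (3) follows. ∎

### 3. Two algebraic lemmas

Attach distinct elements $\eta_a$ of a real vector space to the projections $P_a$. A matrix has *weight* $\alpha$ if all its nonzero blocks $P_aXP_b$ satisfy $\eta_a-\eta_b=\alpha$. Let $W=\bigoplus_{\alpha\ne0}W_\alpha$ be graded by weight and closed under the adjoint. Assume that
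$$[W_\alpha,W_\beta]\subset W_{\alpha+\beta}\qquad(\alpha+\beta\ne0).\tag{A3}$$
Let $R$ be the span of the commutators in (A3), and let $E$ be its orthogonal complement in $W$. Both are graded and closed under the adjoint. List the weights of $E$ as $\pm\omega_1,\dots,\pm\omega_s$, and put
$$V_0=R,\qquad V_l=E_{\omega_l}\oplus E_{-\omega_l}.$$

**Lemma 4.** *The space $E$ is the kernel of the alternating form $\tau(X,Y,Z)=\operatorname{Tr}[X,Y]Z$ on $W$. The spaces $V_0,\dots,V_s$ commute with one another, and $[E_\alpha,E_\alpha]=0$.*

*Proof.* The first claim holds because $W$ is orthogonal to the block diagonal matrices.

Let $Z\in E_\gamma$ and $X\in W_\alpha$ with $\alpha\ne-\gamma$. Then $Y=[Z,X]^*$ lies in $W$, and $\|[Z,X]\|^2=\tau(Z,X,Y)=0$.

It remains to show that $Z$ commutes with $R_{-\gamma}$. That space is spanned by commutators of elements whose nonzero weights sum to $-\gamma$. Neither weight equals $-\gamma$, so both elements commute with $Z$. ∎

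**Lemma 5.** *Let $\mathfrak k_0,\dots,\mathfrak k_s$ be mutually commuting Lie algebras of anti-Hermitian matrices, and let $\mathcal C$ be a set of Hermitian matrices. Suppose that, for each $l$, the elements $i[H,A]$ with $H\in\mathcal C$ and $A\in\mathfrak k_l$ lie in $\mathfrak k_l$ and generate it. Then the $\mathfrak k_l$ have trivial center and are mutually orthogonal. Each $H\in\mathcal C$ decomposes as*
$$H=H_{\rm c}+H_0+\dots+H_s,$$
*where $H_l$ is the orthogonal projection of $H$ onto $i\mathfrak k_l$, and $H_{\rm c}$ commutes with every $\mathfrak k_l$. If two elements of $\mathcal C$ commute, so do their parts $H_{\rm c}$.*

*Proof.* By invariance of the inner product, $\mathfrak k_l$ is the orthogonal sum of its center and $[\mathfrak k_l,\mathfrak k_l]$.

Let $C$ be central, and put $C_1=i[H,C]\in\mathfrak k_l$. Then $\operatorname{Tr}C_1^2=i\operatorname{Tr}H[C,C_1]=0$, so $[H,C]=0$. Consequently $C$ is orthogonal to every $i[H,A]$. The generators thus lie in $[\mathfrak k_l,\mathfrak k_l]$, which must be all of $\mathfrak k_l$. So the center is trivial, and any matrix commuting with $\mathfrak k_l$ is orthogonal to it.

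For $A,A'\in\mathfrak k_l$, we have $i[H_{\rm c},A]\in\mathfrak k_l$ and
$$\operatorname{Tr}[H_{\rm c},A]A'=\operatorname{Tr}H_{\rm c}[A,A']=0 .$$
Hence $[H_{\rm c},A]=0$. Finally, if $[H,H']=0$, then $[H_{\rm c},H'_{\rm c}]=-\sum_l[H_l,H_l']$ is central in $\bigoplus_l\mathfrak k_l$, so it vanishes. ∎

## Appendix B: Proof of Theorem 2

### 1. Standard models are D-invariant

The tangent space of (5) is spanned by the matrices $\partial N_l/\partial z_l^a$, their adjoints, and the matrices $\dot B+\sum_l\dot\omega_lN_l$ with $(\dot B,\dot\omega)$ tangent to $\Sigma$.

The first two kinds are eigenvectors of $\operatorname{ad}H$. The third is sent to $[B,\dot B]=i[i\dot B,B]$, which lies in $\mathcal T$ because $i\dot B\in\mathfrak k$. Thus (2) holds. Since (2) is a closed condition on $\theta$, it suffices to have it on the dense set of regular points.

### 2. Standard form near a regular point

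We shrink neighborhoods when necessary.

**Step 1: Eigenvalues and eigenspaces vary independently.** Near a regular point, $H=\sum_ah_aP_a$ with smooth distinct $h_a$ and smooth $P_a$. Then
$$dH=\sum_a dh_a\,P_a+[\phi,H].$$
By (2), the diagonal and off-diagonal parts of a tangent vector are again tangent. So the ranks of $h=(h_a)$ and $P=(P_a)$ sum to $d$. The product principle identifies the model with $\Lambda\times\mathcal M$, where
$$H(\lambda,x)=\sum_ah_a(\lambda)P_a(x).$$

The form $\phi$ identifies the complexified tangent bundle of $\mathcal M$ with a bundle $W$ of matrices, closed under the adjoint. We write $\nabla_X$ and $\partial_X$ for derivatives along $\phi^{-1}(X)$.

The map $\operatorname{ad}H$ is invertible on off-diagonal matrices, so (2) gives $W=[W,H]=\mathcal T^{\rm o}$. In particular, $W(x)$ is invariant under $\operatorname{ad}H(\lambda,x)$ for all $\lambda$. Hence $W=\bigoplus_{\alpha\ne0}W_\alpha$, with weights defined by the functions $\eta_a=h_a\in C^\infty(\Lambda)$.

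Each $W_\alpha$ is the range of a smooth idempotent on $W$, and so is a subbundle. Each nonzero weight has constant sign on $\Lambda$.

**Step 2: Comparison of weights.** Take sections $X$ of $W_\alpha$ and $Y$ of $W_\beta$. The left side of (A1) lies in the graded space $W$. The three terms on the right have weights $\beta$, $\alpha$ and $\alpha+\beta$. The last weight differs from the first two, which proves (A3).

Let $\mathrm{II}(X,Y)$ be the component of $\nabla_XY$ orthogonal to $W$. This is a tensor, and (A1) also gives
$$\mathrm{II}(X,Y)=\mathrm{II}(Y,X),\qquad \mathrm{II}(W_\alpha,W_\beta)=0\quad(\alpha\ne\beta).\tag{B1}$$
Define $R$, $E$ and $V_l$ at each point as in Appendix A, with $\omega_l>0$.

**Step 3: Parallel subbundles.** The connection $\nabla^W=\nabla-\mathrm{II}$ on $W$ preserves the grading and the inner product. The values of $\mathrm{II}$ are off-diagonal and orthogonal to $W$. By (A3), they are orthogonal to $[W,W]$.

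It follows that $\tau$ is $\nabla^W$-parallel. Its kernel $E$, and with it every $V_l$, is therefore a $\nabla^W$-parallel subbundle.

We claim that $\mathrm{II}(W,R)=0$. Take sections $X,Y$ of weights $\alpha,\beta$ with $\gamma=\alpha+\beta\ne0$, and let $U\in W_\delta$. If $\delta\ne\gamma$, then $\mathrm{II}(U,[X,Y])=0$ by (B1). If $\delta=\gamma$, then $\delta\ne\alpha,\beta$, and (B1) and (A3) give
$$\nabla_U[X,Y]=[\nabla_UX,Y]+[X,\nabla_UY]\in W .$$
This proves the claim. Together with (B1), it shows that $R$ is $\nabla$-parallel and that
$$\nabla_XV_l\subset V_l\qquad(X\in V_k,\ k\ne l).\tag{B2}$$

**Step 4: Splitting.** Let $X,Y$ be sections of $V_l^\perp=\bigoplus_{k\ne l}V_k$. By the symmetry of $\mathrm{II}$, we may replace $\nabla$ by $\nabla^W$ in (A1). The term $[X,Y]^{\rm o}$ lies in $V_0$, and it vanishes when $l=0$ by Lemma 4. So each $V_l^\perp$ is involutive.

By Frobenius' theorem, each $V_l^\perp$ is locally the complexified kernel of a submersion. These submersions identify $\mathcal M$ with $\mathcal M_0\times\dots\times\mathcal M_s$, with $V_l$ tangent to $\mathcal M_l$.

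For $X\in V_k$ and a section $Y$ of $V_l$ with $k\ne l$, Lemma 4 and (B2) give
$$\partial_XY=\nabla_XY+[X,Y]\in V_l .$$
So the space of matrices $V_l$ depends only on $x_l\in\mathcal M_l$. Therefore $V_k(x_k)$ and $V_l(x_l)$ commute for *all* $x_k$ and $x_l$.

Let $\mathfrak k_l$ be the Lie algebra generated by the anti-Hermitian elements of all the $V_l(x_l)$. These algebras commute with one another. The derivatives of $H$ along $\mathcal M_l$ lie in $V_l$, so
$$H(\lambda,x)-H(\lambda,x')\in i\textstyle\sum_l\mathfrak k_l .$$
Moreover, $[H(\lambda,x'),V_l(x'_l)]=V_l(x'_l)$. These two facts verify the hypothesis of Lemma 5 for the set of values of $H$. We obtain
$$H=H_{\rm c}(\lambda)+\sum_{l=0}^sH_l(\lambda,x_l),\tag{B3}$$
and the matrices $H_{\rm c}(\lambda)$ commute with one another.

**Step 5: The group part.** The $\nabla$-parallel bundle $R$ is preserved by the curvature. By (A2),
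$$[[X,Y]^{\rm d},R]\subset R\qquad(X,Y\in W).$$
With the Jacobi identity, this shows that
$$\mathfrak l=R+[R,R]=R\oplus[R,R]^{\rm d}$$
is a Lie algebra.

The bundle $\mathfrak l$ is $\nabla$-parallel. Also $[\phi,\mathfrak l]\subset\mathfrak l$, because $E$ commutes with $R$. Hence $\mathfrak l$ is preserved by $d$, so it is constant and equals the complexification of $\mathfrak k_0$.

For $A\in\mathfrak k_0$, we now have $A^{\rm o}\in R$ and $[A,H]=[A^{\rm o},H]$. So $[A,H]$ is a derivative of $H$ along $\mathcal M_0$.

**Step 6: The ladder parts.** For $l\ge1$, put $\tilde N_l=H_l/\omega_l(\lambda)$. Then $\operatorname{ad}\tilde N_l$ equals $\pm1$ on $E_{\pm\omega_l}$, and $d\tilde N_l=[\phi,\tilde N_l]$ along $\mathcal M_l$.

The difference $C=\tilde N_l(\lambda,x_l)-\tilde N_l(\lambda',x_l)$ commutes with $V_l(x_l)$. Thus $dC=[\phi,C]=0$ along $\mathcal M_l$, and $C$ commutes with all the $V_l(x_l)$. So $iC$ is central in $\mathfrak k_l$ and vanishes.

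Hence $\tilde N_l$ depends only on $x_l$. By Lemma 3, $\tilde N_l=N_l+c_l$, with $N_l$ a ladder family. The constant $c_l$ is a function of each value of $\tilde N_l$. So it commutes with those values and with everything that commutes with them.

Set
$$B=H_{\rm c}+H_0+\sum_l\omega_lc_l .$$
Let $\mathfrak k$ be spanned by $\mathfrak k_0$ and the matrices $iH_{\rm c}(\lambda)$ and $ic_l$, which are central in $\mathfrak k$. The map $(\lambda,x_0)\mapsto(B,\omega)$ is an immersion, since $H$ factors through it when $x_1,\dots,x_s$ are fixed. Its image $\Sigma$ has the required tangency by Step 5. This proves (i). ∎

### 3. Level crossings in analytic models

Start from (B3) on an open set $O_0$ of regular points. Call an index $l$ *homogeneous* if $[\mathfrak k_l,H]\subset\mathcal T$ on $O_0$. Merge all homogeneous $\mathfrak k_l$ into $\mathfrak k_0$, so that the remaining indices $l\ge1$ are not homogeneous. Put $e_l=\dim\mathcal M_l$.

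Extend the $H_l$ to $\Theta$ by orthogonal projection, and put $H_{\rm c}=H-\sum_lH_l$. On $O_0$, the function $\omega_l$ is a constant multiple of $\|H_l\|$. Extend it by the same formula, so that $\omega_l^2$ is analytic.

The following statements hold on $O_0$. By the identity theorem, they hold on all of $\Theta$.

- The matrix $H_{\rm c}$ lies in the span of its values on $O_0$, and $[\mathfrak k_0,H]\subset\mathcal T$.
- For $l\ge1$, we have $[H_l,\mathcal T]\subset\mathcal T$ and $\operatorname{rank}dH_l\le e_l+1$.
- For $l\ge1$, we have $(\operatorname{ad}H_l)^2dH=\omega_l^2\,dH_l-\frac12d(\omega_l^2)\,H_l$.

Let $\Theta_l$ be the component of $\{H_l\ne0\}$ that contains $O_0$. On it, put $\tilde N_l=H_l/\omega_l$ and $\Pi_l=(\operatorname{ad}\tilde N_l)^2|_{\mathcal T}$. The last identity gives
$$\Pi_l\,dH=\omega_l\,d\tilde N_l,\qquad(1-\Pi_l)\,dH=d(H-H_l)+\tilde N_l\,d\omega_l.\tag{B4}$$
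So $\Pi_l$ is an idempotent, of rank $e_l$ by continuity. By the product principle, $\Theta_l$ is locally the product of the images of $\tilde N_l$ and of $\pi_l=(H-H_l,\omega_l)$.

**Claim: $\Theta_l=\Theta$.** Otherwise some path runs in $\Theta_l$ until it ends at a point $\theta_*$ with $H_l(\theta_*)=0$. Choose a neighborhood $O$ of $\theta_*$ which $H$ embeds as a closed submanifold of an open ball centered at $H(\theta_*)$.

For $\theta\in O\cap\Theta_l$, let $\Phi_\theta$ be the component through $\theta$ of the fiber of $\pi_l|_O$. The distance $\|H-H(\theta_*)\|$ is constant on $\Phi_\theta$, so $\Phi_\theta$ is compact. Thus $M_\theta=\tilde N_l(\Phi_\theta)$ is a compact connected analytic submanifold of dimension $e_l$.

For nearby values of $\theta$, these manifolds share an open subset, by the local product structure. By analyticity they coincide. So $M_\theta$ is one fixed manifold $M$ along the final part of the path.

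Let $S\subset i\mathfrak k_l$ be the real span of all tangent spaces of $M$. A compact manifold of positive dimension is not open in an affine space, so $\dim S\ge e_l+1$.

Fix $y\in M$. Along the path, the point of $\Phi_\theta$ above $y$ tends to $\theta_*$, and the tangent space of the model at that point contains $T_yM$. Therefore
$$S\subset\mathcal T_{\theta_*}\cap i\mathfrak k_l\subset\operatorname{im}dH_l(\theta_*).$$
The rank bound forces equality throughout, and $\dim S=e_l+1$.

For a section $Y$ of $\mathcal T$, the section $[H_l,Y]$ of $\mathcal T$ vanishes at $\theta_*$. Its derivatives there consequently lie in $\mathcal T_{\theta_*}$. This gives $i[S,S]\subset S$, so $iS$ is a Lie algebra.

On an open set near the end of the path, $[H_l,\mathcal T]=\operatorname{im}\Pi_l$ lies in $\mathbb CS$. By analyticity, $[H_l,\mathcal T]\subset\mathbb CS$ also holds on $O_0$, where $[H_l,\mathcal T]=V_l$. Hence $\mathfrak k_l=iS$.

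On $O_0$, the space $[\mathfrak k_l,H_l]$ now has dimension at most $e_l$, since $iH_l$ is a nonzero element of $\mathfrak k_l$ commuting with $H_l$. This space contains the $e_l$-dimensional space of derivatives of $H$ along $\mathcal M_l$, so the two are equal. Thus $l$ is homogeneous, a contradiction. The claim follows.

All $\omega_l$ are therefore positive on $\Theta$, and $\Pi_k\Pi_l=0$ for $k\ne l$. By (B4), the ranks of the maps
$$(H_{\rm c}+H_0,\ \omega),\quad\tilde N_1,\ \dots,\ \tilde N_s$$
sum to $d$. The product principle applies near every point. Lemma 3 applies to each factor $\tilde N_l$, because $\operatorname{ad}\tilde N_l$ preserves $\operatorname{im}\Pi_l$ and has square one there.

Define $B$, $\mathfrak k$ and $\Sigma$ as in Step 6. The tangency condition follows from $[\mathfrak k_0,H]\subset\mathcal T$. This proves (ii). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

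### 1. Necessity in Theorem 3

The point is regular under either assumption. This is clear for simple spectrum. If $\mathcal T^{\rm d}=0$, then $\operatorname{ad}H$ is invertible on nearby tangent spaces. Thus $d\operatorname{Tr}H^k=0$ nearby, and the spectrum is locally constant.

In Appendix B.2 we have $W=\mathcal T^{\rm o}$, and $\operatorname{ad}(\partial_\lambda H)$ acts on each $W_\alpha$ as a scalar. So (a) follows from (A3), and (b) was proved in Step 5.

### 2. Sufficiency in Theorem 3

Let $\lambda$ range over a small ball in the Hermitian part of $\mathcal T^{\rm d}$. Under either assumption, the matrices $H+\lambda$ have the same eigenprojections. Use their eigenvalues, as functions of $\lambda$, to define weights.

By (a), $W=\mathcal T^{\rm o}$ is graded and satisfies (A3). Form $V_0,\dots,V_s$ with $\omega_l>0$, and let $\mathfrak k_l$ be generated by the anti-Hermitian part of $V_l$. Lemmas 4 and 5 give
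$$H+\lambda=H_{\rm c}(\lambda)+H_0(\lambda)+\sum_{l\ge1}\omega_l(\lambda)\tilde N_l .$$
Here $\tilde N_l$ does not depend on $\lambda$, because an element of $i\mathfrak k_l$ is determined by its commutators with $V_l$. Write $\tilde N_l=N_l+c_l$, where the fractional part $c_l$ commutes with $V_l$.

Choose a basis $X_a$ of $E_{\omega_l}$. These matrices commute and raise the eigenvalues of $N_l$ by one. Starting from the flag $F_k$ of $N_l$, put
$$F_k(z)=\exp\Big(\sum_az^aX_a\Big)F_k .$$
By Lemma 2, for small $z$ this defines a ladder family $N_l(z)$, with $\partial N_l/\partial z^a=-X_a$ at $z=0$.

The commutant of $\mathfrak k_l$ is a $*$-algebra preserving every $F_k(z)$, so it commutes with $N_l(z)$. Thus $N_l(z)$ belongs to the unital $*$-algebra generated by $\mathfrak k_l$. This gives the commutation relations required of standard data.

For small anti-Hermitian $A\in R$, set
$$B=H_{\rm c}(\lambda)+\sum_l\omega_l(\lambda)c_l+e^AH_0(\lambda)e^{-A}+\big(\log\operatorname{Tr}e^{-H-\lambda}\big)I .$$
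By (b), $\mathfrak k_0$ is the sum of the anti-Hermitian part of $R$ and a block diagonal subalgebra. That subalgebra commutes with every $H_0(\lambda)$. So $e^AH_0(\lambda)e^{-A}$ runs over a neighborhood of $H_0(\lambda)$ in its orbit, and the tangency condition holds.

The resulting states (5) have trace one, since derivatives of the exponent with respect to $A$ and $z$ are commutators with the exponent. The differential of the normalizing term vanishes at $\lambda=0$, because $\operatorname{Tr}\rho\lambda=0$.

At the origin, the complexified differential is therefore an isomorphism onto $\mathcal T^{\rm d}\oplus V_0\oplus\dots\oplus V_s=\mathcal T$. We have obtained a standard model with the required tangent space. ∎

### 3. Proof of Corollary 1

Each nonzero eigenvalue of $\operatorname{ad}H$ is simple. So $W$ is spanned by the matrix units belonging to the edges of a graph on the eigenvectors, and this graph is locally constant.

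By (A3), edges $ab$ and $bc$ with $a\ne c$ force the edge $ac$. The graph is thus a disjoint union of complete graphs.

The sum $Q$ of the $P_a$ over one component satisfies $dQ=[\phi,Q]=0$. Hence $\mathcal M$ lies in one orbit of the block unitary group and has the same dimension as that orbit. Step 1 completes the proof. ∎

## Appendix D: Proofs for Section V

### 1. Proof of Theorem 4

The space $\mathcal T$ is closed under the adjoint, so the eigenvalues of $\operatorname{ad}H|_{\mathcal T}$ are $\pm\omega$, with $\omega\ge0$ continuous.

Where $\omega>0$, the spectrum of $H$ is locally constant. So is $\omega$, since it is a difference of eigenvalues. A positive level set of $\omega$ is therefore open and closed, and $\omega$ is a positive constant.

Apply Lemma 3 to $H/\omega$, and put $p=e^{-\omega}$ and $B=\omega c$. The eigenvalues of $\mathcal D$ on the tangent space are $\pm2i(1-p)/(1+p)$. Theorem 1 then gives (6).

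Now assume irreducibility and simple spectrum. Then $B$ is scalar. If $\partial_z$ preserved a nonzero proper $F_k$, that subspace would be constant and invariant under all the states. So the eigenvalues of $N$ are consecutive, and we may take them to be $0,\dots,m-1$.

For the same reason, the holomorphic maps $F_k/F_{k-1}\to F_{k+1}/F_k$ induced by $\partial_z$ are not identically zero for $0\le k\le m-2$. Away from their isolated zeros, $F_k$ is the $k$th osculating space of the curve $F_0$. ∎

### 2. Proof of Theorem 5

Put $\phi_k=P_{k+1}\phi(\partial_z)P_k$. From $d\rho=[\phi,\rho]$, the SLD metric is
$$4\sum_k\frac{(p_k-p_{k+1})^2}{p_k+p_{k+1}}\|\phi_k\|^2|dz|^2=4\frac{(1-p)^2}{1+p}\sum_kp_k\|\phi_k\|^2|dz|^2 .\tag{D1}$$
The metric $\|\phi_k\|^2|dz|^2$ is the pullback of the Fubini–Study metric under the Plücker map of $F_k$, normalized so that a line has area $\pi$. Its area is thus $\pi\delta_k$, which gives the formula.

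At a generic point, choose linear coordinates in which $f_i=z^i+O(z^{i+1})$ for $0\le i\le m-1$. The Plücker coordinates of $F_k$ are Wronskians of the $f_i$. The Wronskian of $f_0,\dots,f_k$ is nonzero at $z=0$. That of $f_{m-1-k},\dots,f_{m-1}$ vanishes there to order exactly $(k+1)(m-1-k)$. Hence
$$\delta_k\ge(k+1)(m-1-k).$$

Equality in the theorem forces $\delta_0=m-1$. A curve of this degree that spans $\mathbb{CP}^{m-1}$ is a rational normal curve [14], that is, a linear image of the spin coherent curve.

Conversely, the matrix elements of $J_-$ and rotation invariance give
$$\|\phi_k\|^2=\frac{(k+1)(m-1-k)}{(1+|z|^2)^2}$$
for the spin coherent curve. Invertible linear maps do not change the degrees. ∎

### 3. Proof of Theorem 6

By (1), $\tilde J$ determines $J$ and the action of $\mathcal D$ on the tangent space. So the two models have the same ratio $p$, the same complex structure and the same metric (D1).

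Define $K_{-1}=1$ and
$$K_0(z,\bar w)=\langle f(w),f(z)\rangle,\qquad K_k=\det\big(\partial_z^a\partial_{\bar w}^bK_0\big)_{0\le a,b\le k}.$$
Jacobi's determinant identity gives
$$\gamma_k:=\partial_z\partial_{\bar w}\log K_k=\frac{K_{k-1}K_{k+1}}{K_k^2},\qquad 0\le k\le m-2.\tag{D2}$$
The forms $\gamma_k\,dz\,d\bar w$ are globally defined and meromorphic on $\Theta\times\bar\Theta$. On the diagonal, $\gamma_k=\|\phi_k\|^2$. A meromorphic form on $\Theta\times\bar\Theta$ is determined by its values on the diagonal. Hence the two models have the same sum $\sum_kp^k\gamma_k$.

Let $\Gamma\subset\Theta\times\bar\Theta$ be an irreducible curve that is not a fiber of either projection. Let $\mu_k$ be the order of vanishing of $K_k$ along $\Gamma$. We have $\mu_{-1}=\mu_{m-1}=0$, since $K_{m-1}$ is a function of $z$ times a function of $\bar w$.

Near a generic point, $\Gamma$ is given by $z=g(\bar w)$ with $g'\ne0$, and
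$$\gamma_k=\frac{\mu_k\,g'(\bar w)}{(z-g(\bar w))^2}+\text{holomorphic terms}.$$
So the number $\sum_kp^k\mu_k$ is the same for the two models.

Comparing pole orders in (D2) gives
$$2\mu_k-\mu_{k-1}-\mu_{k+1}\le2,$$
with equality if $\mu_k>0$. The sequence $\mu_k-(k+1)(m-1-k)$ is thus convex and vanishes at $k=-1$ and $k=m-1$. It follows that
$$0\le\mu_k\le(k+1)(m-1-k).$$

Only finitely many integer vectors $(\mu_0,\dots,\mu_{m-2})$ satisfy these conditions. Let $\mathcal E_m$ be the finite set of $p\in(0,1)$ at which two of them give the same value of $\sum_kp^k\mu_k$. Clearly $\mathcal E_2$ is empty. For $m=3$ the vectors are $(0,0),(1,0),(0,1),(2,2)$. They give the distinct values $0,1,p,2+2p$, so $\mathcal E_3$ is empty too.

For $p\notin\mathcal E_m$, the kernels $K_0$ and $\hat K_0$ vanish to the same order along every such $\Gamma$. Neither vanishes on a whole fiber, because both are positive on the diagonal. Hence they have the same divisor.

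These kernels are sections of $F_0^*\boxtimes\overline{F_0^*}$ and of the corresponding bundle for $\hat F_0$. Restriction to one fiber shows that $F_0$ and $\hat F_0$ are isomorphic holomorphic line bundles. After we identify them, $\hat K_0/K_0$ is a holomorphic function on a compact connected manifold. It is therefore a constant, which is positive by its values on the diagonal.

Rescaling the identification, we obtain
$$\langle\hat f(w),\hat f(z)\rangle=\langle f(w),f(z)\rangle .$$
Both curves span $\mathcal H$, so $\hat f=Uf$ for a unitary $U$. This unitary carries the osculating flags of $f$ to those of $\hat f$, and hence $\hat\rho_\theta=U\rho_\theta U^*$. ∎
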